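# Inference for High-Dimensional Network Data with Randomly Missing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the common mean of network-dependent random vectors when each link is recorded independently with a known probability $\pi$. Functional dependence is sub-Weibull and decays exponentially in the true graph distance. Neighborhoods grow polynomially, or exponentially but more slowly than dependence decays. We build a HAC estimator from reliability polynomials of the recorded graph and bound the coverage error of the resulting simultaneous confidence bands. For a scalar mean, we obtain two sharp thresholds. Uniformly consistent variance estimation, and uniformly valid intervals that are asymptotically as short as the normal interval with known variance, are possible if and only if $\pi=n^{-o(1)}$. When quadratic or faster growth is allowed, the worst-case errors can be made polynomially small in $n$ if and only if $1-\pi=O(1/\log n)$. For polynomial growth of order $d\le2$ and for exponential growth, we determine the logarithm of the minimax error up to constants, uniformly in $\pi$. For fixed $\pi<1$, these errors are $\exp\{-\Theta((\log n)^{1/d})\}$ and $(\log n)^{-\Theta(1)}$, respectively.

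## 1 Introduction

Standard errors for network data are computed from a graph, and that graph is seldom complete. Respondents forget to name friends, firms list only some suppliers, and platforms store a sample of interactions. Shocks travel along all links, recorded or not.

Sasaki and Zheng (2026) construct simultaneous confidence bands under functional dependence that decays with graph distance. They take the network as observed, and even a small rate of missing links can invalidate their covariance estimator. Suppose the nodes form disjoint linked pairs with unit variances and correlation $\tau>0$, and each link is recorded with probability $\pi<1$. The normalized sum has variance $1+\tau$. A HAC estimator computed on the recorded graph is at most $1+\pi\tau+o_p(1)$, for any bandwidth and any kernel bounded by one. Inverse probability weighting repairs this example. In general, however, two nodes are joined by many overlapping paths, and the probability of recording one of them depends on the unseen part of the network.

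This paper asks how much of the network inference needs. We keep the sub-Weibull dependence model of Sasaki and Zheng, drop their cluster partition, and also allow exponential neighborhood growth that is slower than the decay of dependence. Links are recorded independently with known probability $\pi$.

Our first contribution is a covariance estimator. The weight of a pair of nodes is a reliability polynomial of the recorded graph, evaluated at $1/\pi$. On every graph, its expectation is the truncated-kernel weight of the true network. With bandwidth $b$, it lies in $[0,2]$ whenever $\pi^b\ge1/2$. A smoothed version reaches larger bandwidths. The estimator yields simultaneous confidence bands, and $\pi$ can be estimated when it is bounded away from zero and both endpoints report links independently.

Our main contribution is a minimax theory for a scalar mean. It covers variance estimation and arbitrary confidence sets, judged by undercoverage and excess length. The worst-case errors can be made to vanish if and only if $\pi=n^{-o(1)}$, so almost all links may be missing. Accuracy is much more fragile. With a complete network the errors are polynomially small in $n$. For any fixed $\pi<1$, they are as follows.

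| Bound on neighborhoods of radius $r$ | Minimax error |
|---|---|
| $C_V(1+r)^d$, $1\le d\le2$ | $\exp\{-\Theta((\log n)^{1/d})\}$ |
| $C_V(1+r)^d$, $2<d<\infty$ | between $\exp\{-C(\log n)^{1/2}\}$ and $\exp\{-c(\log n)^{1/d}\}$ |
| $C_V\lambda^r$, $\lambda\ge2$ | $(\log n)^{-\Theta(1)}$ |

Under quadratic or faster growth, polynomial accuracy survives exactly when the missing fraction is $O(1/\log n)$.

The closest earlier result is Proposition 4.3 of Kojevnikov, Marmer and Song (2021). It shows that the uncorrected network HAC estimator stays consistent under an assumption that limits the share of neighbors disconnected by missing links. Conley and Molinari (2007) and Kim and Sun (2011) treat errors in spatial locations. Leung (2022) and Li and Lunde (2026) dispense with the network through resampling or subsampling, at the price of intervals that shrink more slowly than $n^{-1/2}$. Chandrasekhar and Lewis (2016) study the bias of regression coefficients computed from sampled networks. We know of no earlier result that gives uniform consistency over these classes with a fixed fraction of links missing, or a lower bound for this problem.

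Our methods draw on the estimation of unseen species. For disjoint paths, our weights reduce to those of Good and Toulmin (1956). Smoothing such weights goes back to Efron and Thisted (1976) and Orlitsky, Suresh and Wu (2016). Complex analysis is used for population recovery by Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017), and Klusowski and Wu (2020) estimate component counts from sampled graphs. Our lower bound uses three known devices: the encoding of parity by connectivity (Dürr, Heiligman, Høyer and Mhalla, 2006), a dual polynomial supported on squares (Špalek, 2008), and the likelihood expansion for broken samples (Bai and Hsing, 2005).

**Organization:** Section 2 describes the model. Section 3 constructs the covariance estimator, and Section 4 the confidence bands. Section 5 gives the minimax results. Section 6 concludes. All proofs are in the appendix.

**Notation:** We write $\|\cdot\|_q$ for the $L^q$ norm, $|\cdot|_\infty$ for the largest absolute entry, and $L_p=\log(ep)$. For signed measures, $\|\cdot\|_1$ is the total mass of the absolute value, and $\mathrm{TV}(P,Q)=\|P-Q\|_1/2$. The positive constants $c,C,n_0$ may change from line to line. They depend only on the constants in Assumptions 2.1 and 2.2 and on the level $\alpha$, and never on $n$, $p$ or $\pi$.

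## 2 Network Dependence Framework

### 2.1 Network Topology

Let $\mathcal G_n=(V_n,E_n)$ be an unknown undirected graph on $V_n=\{1,\dots,n\}$. Its path distance is $d_n$, which is infinite between components. Let $N_n(r)=\max_i|\{u:d_n(i,u)\le r\}|$. Fix $\rho\in(0,1)$ and $d\in[1,\infty]$.

**Assumption 2.1 (Growth).** If $d<\infty$, then $N_n(r)\le C_V(1+r)^d$ for all $r\ge0$. If $d=\infty$, then $N_n(r)\le C_V\lambda^r$ for all $r\ge0$, where $\lambda\ge2$ and $\lambda\rho<1$.

The ring has $d=1$, and the regular geometric graphs of Sasaki and Zheng have $d=2$. Every graph of maximum degree $D\ge3$ obeys the exponential bound with $\lambda=D-1$. For $d<\infty$, put $\lambda=\rho^{-1/2}$. In all cases,
$$N_n(r)\le C\lambda^r,\qquad \kappa:=\lambda\rho<1. \tag{2.1}$$

### 2.2 Functional Dependence

The observations are $X_i=H_i(\varepsilon_1,\dots,\varepsilon_n)\in\mathbb R^p$, where the shocks are independent and $\mathbb EX_i=\mu$ for all $i$. A superscript $*(u)$ means that $\varepsilon_u$ has been replaced by an independent copy. Let $\bar X$ be the sample mean and $\Sigma_n=(\sigma_{jk})=\mathrm{Var}(\sqrt n\bar X)$.

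**Assumption 2.2 (Dependence Decay).** We have $\min_j\sigma_{jj}\ge\underline\sigma>0$. With the convention $\rho^\infty=0$,
$$\delta_{i,u,q,j}:=\|X_{ij}-X_{ij}^{*(u)}\|_q\le Bq^\nu\rho^{d_n(i,u)}\qquad\text{for all }i,u,j\text{ and }q\ge2.$$

Let $\mathcal P_d$ be the class of models, consisting of a graph and a process, that satisfy both assumptions. The mean $\mu$ is unrestricted. We take $C_V\ge80$, $B\ge2$, $\nu\ge1/2$ and $\underline\sigma\le1$. These numerical restrictions, and $\lambda\ge2$, are used only to place the examples behind the lower bounds in $\mathcal P_d$.

### 2.3 Link Sampling

**Assumption 2.3 (Missing Links).** The researcher observes $X_1,\dots,X_n$ and a graph $\widetilde{\mathcal G}_n$. This graph retains each link of $\mathcal G_n$ with known probability $\pi\in(0,1]$, independently across links and independently of the shocks.

The probability $\pi$ may depend on $n$. We write $\ell=\log(1/\pi)$.

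## 3 Covariance Estimation

### 3.1 Reliability Weights

Fix an integer bandwidth $b\ge1$. For a graph $\mathcal H$ with link set $E$ and distinct nodes $i,i'$, define
$$R^{\mathcal H}_{ii'}(z)=\sum_{S\subseteq E}z^{|S|}(1-z)^{|E|-|S|}\,\mathbf 1\{S\text{ contains a path from $i$ to $i'$ of length at most }b\}.$$
This is the diameter-constrained reliability polynomial (Petingi and Rodriguez, 2001). For $z\in[0,1]$, it is the probability that a short path survives when links are kept with probability $z$. We evaluate it outside that interval.

**Lemma 3.1 (Reliability Polynomials).** *The following hold for all finite graphs.*

*(i) For all $z\in\mathbb C$, $\ \mathbb ER^{\widetilde{\mathcal G}_n}_{ii'}(z)=R^{\mathcal G_n}_{ii'}(\pi z)$.*

*(ii) If $z\in\mathbb C$, $|1-z|\le2^{1/b}-1$ and $t\in[0,1]$, then $|1-R^{\mathcal H}_{ii'}(tz)|\le1$.*

*(iii) Suppose at most $m$ links lie on paths from $i$ to $i'$ of length at most $b$. For real $z\ge1$, the polynomial is bounded in absolute value by $z^{2m}$, and its derivative by $2mz^{2m}$.*

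The *exact weights* are
$$w_{ii'}=R^{\widetilde{\mathcal G}_n}_{ii'}(1/\pi).$$
By part (i), $\mathbb Ew_{ii'}=\mathbf 1\{d_n(i,i')\le b\}$. By part (ii), $0\le w_{ii'}\le2$ whenever $\pi^b\ge1/2$, however many paths there are and however they overlap.

**Example 1 (Ring Network).** If $b<n/2$, a pair at recorded distance $s\le b$ has weight $\pi^{-s}$. All other pairs have weight zero.

**Example 2 (Bandwidth Two).** Let $\widetilde A$ be the recorded adjacency matrix. Paths of length at most two between a given pair share no links, so on every network
$$w_{ii'}=1-(1-\pi^{-1})^{\widetilde A_{ii'}}(1-\pi^{-2})^{(\widetilde A^2)_{ii'}}.$$
If $\pi^2<1/2$, this is unbounded in the number of common neighbors. Thus the constant $1/2$ cannot be lowered.

### 3.2 Smoothed Weights

When $\pi^b<1/2$, a small bias buys a bound that again holds on every graph. Expand
$$R^{\widetilde{\mathcal G}_n}_{ii'}\big((1-u)^{-1/(3b)}\big)=\sum_{k\ge0}\widehat a_ku^k,\qquad|u|<1.$$
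The exact weight is the value of this series at $u=1-\pi^{3b}$. The *smoothed weight* of order $J$ is the partial sum
$$w_{ii'}=\sum_{k=0}^J\widehat a_k(1-\pi^{3b})^k.$$

**Lemma 3.2 (Smoothing).** *On every graph, the smoothed weights satisfy $|w_{ii'}|\le2^{J+1}$ and*
$$\big|\mathbb Ew_{ii'}-\mathbf 1\{d_n(i,i')\le b\}\big|\le2\pi^{-3b}\exp(-\pi^{3b}J/2).$$

### 3.3 Network HAC Estimator

With either set of weights and $w_{ii}=1$, define
$$\widehat\Sigma_n=\frac1n\sum_{i,i'\in V_n}w_{ii'}(X_i-\bar X)(X_{i'}-\bar X)^\top.$$
For $b=0$, all off-diagonal weights are zero. With exact weights, the expectation of $\widehat\Sigma_n$ given the observations is the truncated-kernel HAC estimator on the true network.

**Theorem 3.3.** *Under Assumptions 2.1–2.3,*
$$\mathbb E|\widehat\Sigma_n-\Sigma_n|_\infty\le C\big\{\beta+\kappa^{b/2}+MN_n(b)\,n^{-1/2}L_p^{1/2+2\nu}\big\}.$$
*For exact weights, $\beta=0$ and $M=\pi^{-N_n(1)N_n(b)}$, and one may take $M=2$ if $\pi^b\ge1/2$. For smoothed weights, $\beta=2\pi^{-3b}\exp(-\pi^{3b}J/2)$ and $M=2^{J+1}$.*

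The usable bandwidth is described by
$$\Lambda_d=\min\Big\{\log n,\ \Big(\frac{\log n}{\ell}\Big)^{1/d}\Big\}\quad(d<\infty),\qquad
\Lambda_\infty=\begin{cases}\ell^{-1}\log(1+\ell\log n),&\ell\le1,\\ \log(1+\ell^{-1}\log n),&\ell>1.\end{cases}$$
Both are defined as $\log n$ when $\pi=1$. Put $\Lambda^*=\max\{\Lambda_d,\Lambda_\infty\}$, and note that $\Lambda^*\le\log n$.

**Corollary 3.1 (Consistency Rate).** *Suppose Assumptions 2.1–2.3 hold. Let $b=\lfloor c_0\Lambda^*\rfloor$ for a sufficiently small constant $c_0$. Use smoothed weights with $J=\lceil(\log n)/8\rceil$ if $\Lambda^*=\Lambda_\infty$ and $0<\ell\le1$, and exact weights otherwise. Then*
$$\mathbb E|\widehat\Sigma_n-\Sigma_n|_\infty\le C\big\{e^{-c\Lambda^*}+n^{-1/4}L_p^{1/2+2\nu}\big\}.$$

## 4 Inference

### 4.1 Simultaneous Inference

Let $\widehat\Sigma^+_n=(\widehat\sigma_{jk})$ be a matrix closest to $\widehat\Sigma_n$ in $|\cdot|_\infty$ among positive semidefinite matrices with diagonal entries at least $\underline\sigma$. Since $\Sigma_n$ is such a matrix, this step at most doubles the error.

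Fix $\alpha\in(0,1)$. Let $\widehat\chi$ be the conditional $(1-\alpha)$-quantile of $\max_j|\widehat Z_j|/\widehat\sigma_{jj}^{1/2}$, where $\widehat Z\sim N(0,\widehat\Sigma_n^+)$ given the data.

**Theorem 4.1 (Validity of Inference).** *Under the conditions of Corollary 3.1,*
$$\sup_{\mathcal P_d}\Big|\mathbb P\Big(|\bar X_j-\mu_j|\le\widehat\chi\sqrt{\widehat\sigma_{jj}/n}\ \text{ for all }j\le p\Big)-(1-\alpha)\Big|\le CL_p^{C}e^{-c\Lambda^*}.$$

Coverage is therefore asymptotically exact in each of the following cases, where $c'>0$ is small enough and may depend on the sampling probabilities:

- $p$ is fixed and $\pi=n^{-o(1)}$.
- $\pi$ is fixed, $d<\infty$ and $\log p\le\exp\{c'(\log n)^{1/d}\}$. This includes every polynomial dimension.
- $\pi$ is fixed, $d=\infty$ and $\log p\le(\log n)^{c'}$.
- $1-\pi=O(1/\log n)$ and $\log p\le n^{c'}$.

### 4.2 Unknown Sampling Probability

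Surveys often ask both endpoints about a link. Discordant answers then carry information about the reporting rate, as in Comola and Fafchamps (2017).

Suppose each endpoint reports each of its links with unknown probability $\varpi\in[\varpi_0,1]$, where $\varpi_0>0$ is known. Reports are mutually independent and independent of the shocks. A link is recorded if either endpoint reports it. Let $m_1$ be the number of reports and $m_2$ the number of links reported twice. Set
$$\widehat\varpi=\max\{\varpi_0,2m_2/m_1\},\qquad\widehat\pi=1-(1-\widehat\varpi)^2,$$
with $\widehat\varpi=1$ if $m_1=0$.

**Corollary 4.1.** *Suppose Assumptions 2.1 and 2.2 hold in this design. Let $\Lambda=(\log n)^{1/d}$ if $d<\infty$, and $\Lambda=\log(1+\log n)$ if $d=\infty$. Use exact weights with $\widehat\pi$ in place of $\pi$, and $b=\lfloor c_0\Lambda\rfloor$ with $c_0$ small. Then the bounds of Corollary 3.1 and Theorem 4.1 hold with $\Lambda$ in place of $\Lambda^*$. The constants also depend on $\varpi_0$.*

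## 5 Minimax Theory

Let $p=1$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Define
$$\mathcal V_n=\inf_{\widehat\Sigma}\sup_{\mathcal P_d}\mathbb E|\widehat\Sigma-\Sigma_n|,\qquad
\mathcal I_n=\inf_{\widehat I}\sup_{\mathcal P_d}\max\Big\{\mathbb P(\mu\notin\widehat I)-\alpha,\ \frac{\mathbb E|\widehat I|}{2z_\alpha\sqrt{\Sigma_n/n}}-1\Big\}.$$
The infima run over all estimators and confidence sets based on the observations and $\widetilde{\mathcal G}_n$. These may be randomized and may use $\pi$ and the constants of the class. Here $|\widehat I|$ is Lebesgue measure. Thus $\mathcal I_n$ measures how nearly any procedure can match both the coverage and the length of the normal interval with known variance.

**Theorem 5.1 (Minimax Errors).** *Suppose Assumption 2.3 holds, and let $\mathcal R_n$ be either $\mathcal V_n$ or $\mathcal I_n$. The following hold for all $n\ge n_0$ and all $\pi\in(0,1]$.*

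*(i) If $1\le d\le2$ or $d=\infty$, then*
$$ce^{-C\Lambda_d}\le\mathcal R_n\le Ce^{-c\Lambda_d}.$$

*(ii) If $2<d<\infty$, then $ce^{-C\Lambda_2}\le\mathcal R_n\le Ce^{-c\Lambda^*}$.*

The bounds in part (ii) do not match in general, but they locate both thresholds.

**Corollary 5.1 (Sharp Thresholds).** *Let $\pi=\pi_n$ be any sequence in $(0,1]$.*

*(i) For every $d\in[1,\infty]$, $\mathcal R_n\to0$ if and only if $\log(1/\pi_n)=o(\log n)$.*

*(ii) For every $d\in[2,\infty]$, $\mathcal R_n=O(n^{-a})$ for some $a>0$ if and only if $1-\pi_n=O(1/\log n)$.*

To see where the exponent comes from, take $d\le2$ and fix $\pi<1$. There is room for about $L^{d-1}$ disjoint routes of length $L$ between two nodes. We design each route so that the recorded graph reveals whether it is open with probability only $e^{-c\ell L}$. Whether the two nodes are correlated depends on the parity of the number of open routes, which is revealed with probability $e^{-c\ell L^d}$. Once $\ell L^d$ exceeds a multiple of $\log n$, it is unlikely to be revealed anywhere in the network. The correlations still change $\Sigma_n$ by $e^{-O(L)}$.

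## 6 Summary and Discussions

Under independent link sampling, root-$n$ inference with the correct variance needs only a fraction $n^{-o(1)}$ of the links, and it cannot be done uniformly with fewer. At a bandwidth with $\pi^b\ge1/2$, correcting for missing links changes the error bound by only a constant factor. Over classes with quadratic or faster growth, however, every fixed rate of missing links rules out polynomial accuracy.

Several questions remain open. We have not found the exact exponent for $2<d<\infty$, matched the constants in the exponents, or optimized the dependence on $p$. The lower bounds are worst-case statements, and particular networks can be easier. The results do not cover spurious links, caps on the number of nominations, or sampling that depends on outcomes. We have not studied finite-sample performance or the cost of computing the weights at large bandwidths.

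# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

(i) For $z\in[0,1]$, keeping links with probability $\pi$ and then with probability $z$ amounts to keeping them with probability $\pi z$. Both sides are polynomials, so the identity extends to $\mathbb C$.

(ii) Let $\mathcal A$ be any family of subsets of a finite set $E$, each of size at most $b$. Put
$$F_{\mathcal A}(z)=\sum_{S\subseteq E}z^{|S|}(1-z)^{|E|-|S|}\mathbf 1\{S\text{ contains no member of }\mathcal A\}.$$
We show by induction on $|E|$ that $|F_{\mathcal A}(z)|\le1$ whenever $x:=|1-z|\le2^{1/b}-1$.

If $\mathcal A$ is empty, then $F_{\mathcal A}=1$. If $\varnothing\in\mathcal A$, then $F_{\mathcal A}=0$. These two cases include $E=\varnothing$. Otherwise, choose $\{e_1,\dots,e_k\}\in\mathcal A$ with $1\le k\le b$. Every contributing set $S$ omits one of these elements. Splitting by the first omitted element gives
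$$F_{\mathcal A}(z)=\sum_{h=1}^kz^{h-1}(1-z)F_{\mathcal A_h}(z),\qquad
\mathcal A_h=\{A\setminus\{e_1,\dots,e_{h-1}\}:A\in\mathcal A,\ e_h\notin A\},$$
where $\mathcal A_h$ has ground set $E\setminus\{e_1,\dots,e_h\}$. By the induction hypothesis,
$$|F_{\mathcal A}(z)|\le\sum_{h=1}^k(1+x)^{h-1}x=(1+x)^k-1\le1.$$
Taking $\mathcal A$ to be the family of short paths proves the claim for $t=1$. For $t<1$, the argument of (i) expresses $R^{\mathcal H}_{ii'}(tz)$ as an average of $R^{\mathcal H'}_{ii'}(z)$ over subgraphs $\mathcal H'$.

(iii) Links on no short path sum out of the definition. For $z\ge1$, the absolute values of the remaining terms total at most $(2z-1)^m\le z^{2m}$. The absolute values of their derivatives total at most $2m(2z-1)^{m-1}$. ∎

### A.2 Proof of Lemma 3.2

If $|\zeta|\le\log2$, then $|e^{-\zeta/b}-1|\le2^{1/b}-1$. Lemma 3.1(ii) therefore gives, for every graph,
$$|1-R_{ii'}^{\mathcal H}(e^{-\zeta/b})|\le1\qquad\text{whenever }\operatorname{dist}(\zeta,[0,\infty))\le\log2. \tag{A.1}$$
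This applies to $\zeta=\frac13\log(1-u)$ for $|u|\le1/2$. Cauchy's estimates give $|1-\widehat a_0|\le1$ and $|\widehat a_k|\le2^k$ for $k\ge1$. Hence $|w_{ii'}|\le2^{J+1}$.

Put $s=\pi^{3b}$. By Lemma 3.1(i), the numbers $a_k=\mathbb E\widehat a_k$ are the Taylor coefficients of
$$g(u)=R^{\mathcal G_n}_{ii'}(e^{-\zeta(u)/b}),\qquad\zeta(u)=\ell b+\tfrac13\log(1-u).$$
Moreover, $g(1-s)=R_{ii'}^{\mathcal G_n}(1)=\mathbf 1\{d_n(i,i')\le b\}$.

For $|u|\le1-s/2$, we have $\operatorname{Re}\zeta(u)\ge-\frac13\log2>-0.24$ and $|\operatorname{Im}\zeta(u)|<0.53$. So $\zeta(u)$ is within $0.6<\log2$ of $[0,\infty)$. By (A.1) and Cauchy's estimates, $|a_k|\le(1-s/2)^{-k}$ for $k\ge1$. Since $1-s\le(1-s/2)^2$, the bias is at most
$$\sum_{k>J}(1-s/2)^k\le(2/s)e^{-sJ/2}.\qquad∎$$

### A.3 Auxiliary Inequalities

Let $F$ be a function of independent variables. Reveal them one at a time, in any order. By Jensen's inequality, the martingale increment for variable $u$ has $L^q$ norm at most $\|F-F^{*(u)}\|_q$. Martingale differences satisfy $\|\sum D_u\|_q^2\le(q-1)\sum\|D_u\|_q^2$ for $q\ge2$ (Rio, 2009). Hence
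$$\|F-\mathbb EF\|_q\le\Big(q\sum_u\|F-F^{*(u)}\|_q^2\Big)^{1/2}. \tag{A.2}$$

Write $Y_i=X_i-\mu$. By (2.1), $\sum_{u:d_n(i,u)\ge r}\rho^{d_n(i,u)}\le C\kappa^r$. The triangle inequality for the increments and (A.2) give, respectively,
$$\|Y_{ij}\|_q\le Cq^\nu,\qquad\|\bar Y_j\|_q\le Cq^{1/2+\nu}n^{-1/2}. \tag{A.3}$$

Orthogonality of the increments gives $|\mathrm{Cov}(Y_{ij},Y_{i'k})|\le\sum_u\delta_{i,u,2,j}\delta_{i',u,2,k}$. If $d_n(i,i')\ge r$, every $u$ is at distance at least $r/2$ from $i$ or from $i'$. Therefore
$$\sum_{i':\,d_n(i,i')\ge r}|\mathrm{Cov}(Y_{ij},Y_{i'k})|\le C\kappa^{r/2}\qquad(r\ge0). \tag{A.4}$$

### A.4 Proof of Theorem 3.3

At most $N_n(1)N_n(b)/2$ links have both endpoints within distance $b$ of a given node. Lemmas 3.1 and 3.2 thus show that the weights are bounded by $M$ and have bias at most $\beta$. They are symmetric and vanish when $d_n(i,i')>b$.

Fix $j,k$ and $q\ge2$, and put
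$$U=\frac1n\sum_{i,i'}w_{ii'}Y_{ij}Y_{i'k},\qquad\eta=MN_n(b)\,q^{1/2+2\nu}n^{-1/2}.$$

*Centering.* By Hölder's inequality and (A.3), subtracting the sample means changes each product by at most $Cq^{1/2+2\nu}n^{-1/2}$ in $L^q$. So $\|\widehat\Sigma_{n,jk}-U\|_q\le C\eta$.

*Shocks.* Condition on $\widetilde{\mathcal G}_n$. Each row and column of weights has absolute sum at most $MN_n(b)$, and $\sum_i\delta_{i,u,2q,j}\le Cq^\nu$. By Hölder's inequality, replacing one shock changes $U$ by at most $CMN_n(b)q^{2\nu}/n$ in $L^q$. This is the quadratic-form coupling bound of Sasaki and Zheng. By (A.2), $\|U-\mathbb E[U\mid\widetilde{\mathcal G}_n]\|_q\le C\eta$.

*Links.* We have $\mathbb E[U\mid\widetilde{\mathcal G}_n]=n^{-1}\sum w_{ii'}\mathrm{Cov}(Y_{ij},Y_{i'k})$. The sampling indicator of a link affects $w_{ii'}$ only if $i$ is within distance $b$ of both endpoints. By (A.4) with $r=0$, it changes this conditional expectation by at most $CMN_n(b)/n$. There are at most $Cn$ links, so (A.2) gives $\|\mathbb E[U\mid\widetilde{\mathcal G}_n]-\mathbb EU\|_q\le C\eta$.

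*Bias.* By (A.4), $|\mathbb EU-\sigma_{jk}|\le C(\beta+\kappa^{b/2})$.

Take $q=2L_p$. The expected maximum over $p^2$ entries is at most $p^{2/q}\le e$ times the largest $L^q$ norm. ∎

### A.5 Proof of Corollary 3.1

We have $\kappa^{b/2}\le Ce^{-c\Lambda^*}$. Since $b\le c_0\log n$, we also have $N_n(b)\le Cn^{1/16}$ for small $c_0$. It suffices to show that $M\le Cn^{1/8}$ and $\beta\le2e^{-b}$. If $b=0$ or $\pi=1$, the preceding proof applies with $M=1$ and $\beta=0$. Assume $b\ge1$ and $\pi<1$.

*Case 1: $d<\infty$ and $\Lambda_d>\Lambda_\infty$.* Then $\beta=0$ and $\log M\le C\ell b^d\le Cc_0^d\log n$.

*Case 2: $\Lambda^*=\Lambda_\infty$ and $\ell>1$.* Put $x=\ell^{-1}\log n$. For small $c_0$, we have $\lambda^b\le(1+x)^{1/2}$. Also, $b\ge1$ forces $1+x\ge e^{1/c_0}$. Hence $\beta=0$ and
$$\log M\le C\ell(1+x)^{1/2}\le Ce^{-1/(2c_0)}\log n.$$

*Case 3: $\Lambda^*=\Lambda_\infty$ and $\ell\le1$.* Here $M=2^{J+1}\le4n^{1/8}$. Put $x=\ell\log n$ and take $c_0\le1/64$. Then $\pi^{-3b}\le(1+x)^{1/2}$. Since $\log(1+x)\le x(1+x)^{-1/2}$,
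$$b\le c_0(1+x)^{-1/2}\log n\le\pi^{3b}J/8.$$
Therefore $\beta\le2e^{3b}e^{-4b}=2e^{-b}$. ∎

## B Proofs for Section 4

### B.1 Gaussian Approximation

A crude polynomial rate suffices for our purposes, and it follows from standard tools. For a smooth $f$, let $K_h(f)$ be the supremum over $x$ of the sum of the absolute values of its partial derivatives of order $h$. We use four facts.

(a) For $t\in\mathbb R$ and $\eta>0$, there is a smooth $f$ with $\mathbf 1\{|x|_\infty\le t\}\le f(x)\le\mathbf 1\{|x|_\infty\le t+\eta\}$ and $K_h(f)\le C\eta^{-h}L_p^{h-1}$ for $h=1,2,3$. This is the smooth maximum construction of Chernozhukov, Chetverikov and Kato (2013).

(b) A centered Gaussian vector with unit variances satisfies $\mathbb P(t<|Z|_\infty\le t+\eta)\le C\eta L_p^{1/2}$. This is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017).

(c) Centered Gaussian vectors satisfy $|\mathbb Ef(Z)-\mathbb Ef(Z')|\le K_2(f)\,|\mathrm{Var}Z-\mathrm{Var}Z'|_\infty$, by Gaussian interpolation.

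(d) Let $S'=\sum_{i\le n}\xi_i$, where the $\xi_i$ are centered and have a dependency graph with closed neighborhoods of size at most $D$. If $Z'\sim N(0,\mathrm{Var}S')$, then $|\mathbb Ef(S')-\mathbb Ef(Z')|\le CnD^2K_3(f)\max_i\mathbb E|\xi_i|_\infty^3$. See Wu (2026, Lemma A.1) for this form of Stein's bound.

Let $S_j=\sqrt n\,\bar Y_j/\sigma_{jj}^{1/2}$ and $Z\sim N(0,\mathrm{Var}S)$.

**Lemma B.1.** *Under Assumptions 2.1 and 2.2,*
$$\sup_t|\mathbb P(|S|_\infty\le t)-\mathbb P(|Z|_\infty\le t)|\le CL_p^Cn^{-c}.$$

*Proof.* Let $m=\lfloor\log n/(16\log\lambda)\rfloor$ and $Y_i'=\mathbb E[Y_i\mid\varepsilon_u:d_n(i,u)\le m]$. Define $S'$ by replacing $Y_i$ with $Y_i'$ in $S$.

Revealing the nearby shocks first gives $\|Y_{ij}-Y'_{ij}\|_q\le Cq^\nu\kappa^m$. Replacing $\varepsilon_u$ changes each of $Y_{ij}$ and $Y'_{ij}$ by at most $\delta_{i,u,q,j}$ in $L^q$. So it changes their difference by at most
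$$Cq^\nu\min\{\kappa^m,\rho^{d_n(i,u)}\}\le Cq^\nu\kappa^{am}\rho^{(1-a)d_n(i,u)},$$
where $a\in(0,1)$ is chosen so that $\lambda\rho^{1-a}<1$. Summing over $i$ and applying (A.2) gives $\|S_j-S_j'\|_q\le Cq^{1/2+\nu}n^{-c}$. Consequently,
$$\mathbb E|S-S'|_\infty\le CL_p^Cn^{-c},\qquad|\mathrm{Var}S-\mathrm{Var}S'|_\infty\le Cn^{-c}.$$

Fact (d) applies to $S'$ with $D=N_n(2m)\le Cn^{1/8}$ and $\mathbb E|\xi_i|^3_\infty\le Cn^{-3/2}L_p^{3\nu}$. Together with (a)–(c), it bounds the Kolmogorov distance by $CL_p^C(\eta+\eta^{-3}n^{-c})$ for $\eta\le1$. Take $\eta=n^{-c/4}$. ∎

### B.2 Proof of Theorem 4.1

Let $\Delta=|\widehat\Sigma_n^+-\Sigma_n|_\infty$. By Corollary 3.1 and $\Lambda^*\le\log n$, we have $\mathbb E\Delta\le CL_p^Ce^{-c\Lambda^*}$. Let $\chi_\theta$ be the $\theta$-quantile of $|Z|_\infty$, and fix $\eta\in(0,1]$.

On the event $\{\Delta\le\eta\}$, the estimated and true correlation matrices differ by at most $C\eta$ entrywise. By (a)–(c), the distribution functions of the two Gaussian maxima differ by at most $\eta'=CL_p\eta^{1/3}$. If $\eta'<\min\{\alpha,1-\alpha\}$, it follows that
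$$\chi_{1-\alpha-\eta'}\le\widehat\chi\le\chi_{1-\alpha+\eta'}.$$
On the same event, $|(\widehat\sigma_{jj}/\sigma_{jj})^{1/2}-1|\le C\eta$. A union bound gives $\widehat\chi\le CL_p^{1/2}$. So, on $\{\Delta\le\eta\}$, the coverage event lies between the two events
$$\big\{|S|_\infty\le\chi_{1-\alpha\pm\eta'}\pm C\eta L_p^{1/2}\big\}.$$
By Lemma B.1, fact (b) and Markov's inequality, the coverage error is at most
$$CL_p^C(n^{-c}+\eta^{1/3})+\mathbb E\Delta/\eta.$$
This bound is trivial if $\eta'\ge\min\{\alpha,1-\alpha\}$. Take $\eta=e^{-c\Lambda^*/2}$, with $c$ from the bound on $\mathbb E\Delta$. ∎

### B.3 Proof of Corollary 4.1

Assumption 2.3 holds with $\pi=1-(1-\varpi)^2\ge\varpi_0$, except that $\pi$ is unknown. Put $M_0=\varpi_0^{-N_n(1)N_n(b)}$. For small $c_0$, Assumption 2.1 gives $M_0N_n(b)^2\le Cn^{1/4}$. Theorem 3.3 therefore gives the required bound for the estimator that uses the true $\pi$.

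If $E_n$ is empty, the two estimators coincide. Otherwise, $2m_2-\varpi m_1$ has mean zero and variance at most $C|E_n|$, and Chebyshev's inequality gives $\mathbb P(m_1<\varpi|E_n|)\le C/|E_n|$. Hence $\|\widehat\varpi-\varpi\|_2\le C|E_n|^{-1/2}$.

By Lemma 3.1(iii), using $\widehat\pi$ changes each weight by at most $CN_n(b)M_0|\widehat\varpi-\varpi|$. At most $2|E_n|N_n(b)$ ordered pairs satisfy $0<d_n(i,i')\le b$. By the Cauchy–Schwarz inequality and (A.3), the expected $|\cdot|_\infty$ distance between the two estimators is at most
$$CM_0N_n(b)^2|E_n|^{1/2}n^{-1}L_p^{2\nu}\le Cn^{-1/4}L_p^{2\nu}.$$
Section B.2 uses only the bound on $\mathbb E\Delta$, so it applies unchanged. ∎

## C Proofs for Section 5

The lower bounds follow from the next proposition. Sections C.1–C.4 prove it, and Section C.5 applies it.

**Proposition C.1.** *Let $d\in[1,2]\cup\{\infty\}$ and $n\ge n_0$. There are $\gamma\in[n^{-1/2},1]$ and $\tau_0\in(0,1/2]$, both at least $ce^{-C\Lambda_d}$, with the following property. For each $\tau\in(0,\tau_0]$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P_d$ such that:*

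*(a) In every model in their supports, $(X_1,\dots,X_n)\sim N(0,\Gamma)$ with $\|\Gamma-\mathrm{Id}_n\|_{\rm op}\le\tau$.*

*(b) The prior means satisfy $\mathbb E_1\Sigma_n-\mathbb E_0\Sigma_n\ge\tau\gamma$.*

*(c) If $P_0,P_1$ are the marginal laws of the data, then some law $P_*$ satisfies $\|P_1-P_*\|_1\le\tau/n$ and $\chi^2(P_*\|P_0)\le2\tau^2$.*

Fix a small constant $c_1\in(0,1/2)$, to be chosen below. Suppose first that $\Lambda_d>c_1\log n$. Use the empty graph and independent normal observations, with variance $1$ under $\Pi_0$ and $1+\tau n^{-1/2}$ under $\Pi_1$. Take $P_*=P_1$, $\gamma=n^{-1/2}$ and $\tau_0=1/2$. Then $\chi^2=(1-\tau^2/n)^{-n/2}-1\le2\tau^2$, and the proposition holds.

From now on, assume $\Lambda_d\le c_1\log n$. In particular, $\pi<1$.

### C.1 Routes with Hidden States

Let $h=\lceil1/\ell\rceil$. A *switch* has left ports $a_0,a_1$, right ports $a_0',a_1'$, and a pool of $4h-4$ further nodes. In state $\xi\in\{0,1\}$, it joins $a_v$ to $a'_{v\oplus\xi}$ by a path, for $v=0,1$. The numbers of interior nodes of the two paths are independent and uniform on $\{0,\dots,2h-2\}$. These nodes are drawn from the pool without replacement, and unused nodes are isolated.

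Let $S_\xi$ be the law of the recorded links of the switch. We claim that
$$\mathrm{TV}(S_0,S_1)\le e^{-h\ell/120}. \tag{C.1}$$
If $\ell\ge1$, then $h=1$. Both links are lost with probability $(1-\pi)^2$, so the distance is at most $2e^{-\ell}\le e^{-\ell/120}$.

If $\ell<1$, consider recorded graphs that consist of four disjoint paths hanging from the four ports, each with between $0$ and $h-1$ links. If the four lengths total $x$, there are $(4h-4)_x$ graphs with these lengths, where the subscript denotes a falling factorial. In either state, such a graph arises if each true path consists of the appropriate two hanging paths and one lost link between them. This event has probability
$$(2h-1)^{-2}\,\pi^x(1-\pi)^2\big/(4h-4)_x.$$
Summing over these graphs shows that $S_0$ and $S_1$ have common mass at least
$$\frac{(1-\pi^h)^4}{(2h-1)^2(1-\pi)^2}\ge\frac{(1-e^{-1})^4}{9}>\frac1{60}.$$
Here we used $h\ell\ge1$ and $(2h-1)(1-\pi)\le(2h-1)\ell\le3$. Since $h\ell\le2$, (C.1) follows.

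A *ladder* consists of $m$ switches in series, with the right ports of each identified with the left ports of the next. Its entry is the first $a_0$, and its exit is the last $a_0'$. Put $L=mh$. A ladder has at most $4L$ nodes. Its links form two disjoint paths, called strands, each of length at most $2L$.

In ladder state $\omega=1$, the switch states are uniform among vectors of even parity, so the entry is joined to the exit. In state $\omega=0$, they are uniform among vectors of odd parity, so the entry and exit lie on different strands. Let $Q_\omega$ be the law of the recorded links. Then $Q_1-Q_0=2^{1-m}(S_0-S_1)^{\otimes m}$, and hence
$$\theta:=\mathrm{TV}(Q_0,Q_1)=\mathrm{TV}(S_0,S_1)^m\le e^{-\ell L/120}. \tag{C.2}$$

### C.2 A Signed Measure on the States

For $\omega\in\{0,1\}^K$, write $Q_\omega=Q_{\omega_1}\otimes\cdots\otimes Q_{\omega_K}$.

**Lemma C.2.** *Let $K=rk^2$ for integers $r,k\ge1$. There is a function $\psi:\{0,1\}^K\to\mathbb R$ with $\sum|\psi|=1$, $\sum\psi=0$,*
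$$\psi(0)\ge(2k+1)^{-r},\qquad\text{and}\qquad\Big\|\sum_\omega\psi(\omega)Q_\omega\Big\|_1\le(11k\theta)^{kr}.$$

*Proof.* By taking tensor powers, it suffices to treat $r=1$. For $j=0,\dots,k$, spread the mass
$$\varphi_j=\prod_{0\le i\le k,\ i\ne j}(i^2-j^2)^{-1}$$
uniformly over the vectors with $j^2$ ones, and normalize so that $\sum|\psi|=1$. We have $\varphi_0=(k!)^{-2}$ and, for $j\ge1$,
$$|\varphi_j|=\frac2{(k-j)!\,(k+j)!}\le2\varphi_0.$$
This gives the bound on $\psi(0)$.

Up to sign, $\sum_j\varphi_jf(j^2)$ is a divided difference of order $k$. It therefore vanishes for polynomials $f$ of degree less than $k$. The average of $\prod_{i\in A}\omega_i$ over the vectors with $t$ ones is a polynomial in $t$ of degree $|A|$. So $\psi$ annihilates these monomials when $|A|<k$. In particular, $\sum\psi=0$.

Write $Q_{\omega_i}=Q_0+\omega_i(Q_1-Q_0)$ and expand the product. If $11k\theta<1$, the norm in question is at most
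$$\sum_{t\ge k}\binom{k^2}{t}(2\theta)^t\le\sum_{t\ge k}(2ek\theta)^t\le2(2ek\theta)^k\le(11k\theta)^k.$$
If $11k\theta\ge1$, the bound holds because the norm is at most one. ∎

### C.3 The Networks

Take a rooted tree with $K$ marked nodes, depth at most $L$, and at most $2KL$ nodes. A *block* consists of two copies of this tree, with roots $o$ and $o'$, and $K$ ladders. The entry of the $j$-th ladder is identified with the $j$-th marked node of the first copy, and its exit with that of the second copy. A block has a fixed number $W\le8KL$ of nodes. If its state vector $\omega$ is nonzero, the roots are within distance $4L$.

We now choose the parameters so that every block satisfies Assumption 2.1 and
$$L\le C(1+\Lambda_d),\qquad K\le2^L,\qquad\psi(0)\ge3^{-L},\qquad(11k\theta)^{kr}\le n^{-3}. \tag{C.3}$$
The constant $C$ here will not depend on $c_1$.

**Polynomial growth, $1\le d\le2$.** Here $\ell\Lambda_d^d=\log n$. Since $\Lambda_d^{d-1}\le\log n$, we get $1/\ell\le\Lambda_d$ and $h\le1+\Lambda_d$.

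Let $L$ be the smallest multiple of $h$ that is at least $720(1+\Lambda_d)$. Take $k=1$ and $K=r=\lceil L^{d-1}\rceil\le L$. Then $\ell L\ge720$, so (C.2) gives $11\theta\le e^{-\ell L/240}$. Hence
$$(11\theta)^r\le e^{-\ell L^d/240}\le n^{-3},$$
and (C.3) holds.

Let the tree be a path through the marked nodes, rooted at the first of them, with spacing $\lfloor L/K\rfloor\ge L^{2-d}/4$. Give each tree node its position along the path, and give each ladder node the position where its ladder is attached. Positions change by at most one along any link.

Consider a ball of radius $t\ge1$. It contains at most $4(1+t)$ tree nodes. It meets at most $\min\{K,1+8tL^{d-2}\}\le9(1+t)^{d-1}$ ladders, as one sees by treating $t\le L$ and $t>L$ separately. It contains at most $4(1+t)$ nodes of each strand, because such a node lies within $t$ steps along the strand of one of its ends or of the center. The ball thus has at most $76(1+t)^d$ nodes.

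**Exponential growth, $d=\infty$.** Take
$$r=h,\qquad k=\Big\lceil\frac{3\log n}{h^2\ell}\Big\rceil,\qquad m=\lceil240\log(11k)\rceil.$$
Since $h\ell\ge1$, (C.2) gives $11k\theta\le e^{-mh\ell/240}\le e^{-h\ell}$. Hence $(11k\theta)^{kr}\le n^{-3}$. Also $K=hk^2\le2^L$ and $(2k+1)^r\le3^L$.

Put $x=\min\{\ell,1/\ell\}\log n$. Then $k\le1+3x$, so
$$L\le C\max\{1,1/\ell\}\,(1+\log(1+x)).$$
If $\ell>1$, this is $C(1+\Lambda_\infty)$. If $\ell\le1$, the condition $\Lambda_\infty\le c_1\log n$ forces $x\ge1$, and again $L\le C\Lambda_\infty$. So (C.3) holds.

Let the tree be a balanced binary tree whose $K$ leaves are marked. The block has maximum degree three, so balls of radius $t$ have at most $3\cdot2^t$ nodes.

In both cases, put $\gamma=\psi(0)/W$ and $\tau_0=\rho^{4L}/2$. By (C.3), both are at least $ce^{-C\Lambda_d}$. Choose $c_1$ small and $n_0$ large so that $\gamma\ge n^{-1/2}$. Then $W\le n$.

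### C.4 The Priors

Form $n_1=\lfloor n/W\rfloor\ge n/(2W)$ independent blocks, with state vectors drawn from $|\psi|$. Leave the remaining nodes isolated, and relabel all $n$ nodes by a uniformly random permutation.

Let the shocks be standard normal. Given a set $\Omega\subseteq\{0,1\}^K$, put $X_i=\varepsilon_i$ at every node, except that
$$X_{o'}=\tau\varepsilon_o+\sqrt{1-\tau^2}\,\varepsilon_{o'}$$
in each block whose state lies in $\Omega$. We use three sets:
$$\Omega_1=\{\psi<0\},\qquad\Omega_*=\{\psi>0\},\qquad\Omega_0=\Omega_*\setminus\{0\}.$$

The sets $\Omega_1$ and $\Omega_0$ define $\Pi_1$ and $\Pi_0$. Neither contains $0$, so correlated roots are within distance $4L$. Since $\tau\le\rho^{4L}$ and $\|\varepsilon_u-\varepsilon_u'\|_q\le\sqrt{2q}$ for an independent copy $\varepsilon_u'$, and since $\Sigma_n\ge1$, these models belong to $\mathcal P_d$. Property (a) is immediate.

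The set $\Omega_*$ defines the law $P_*$. It correlates some disconnected roots, so it does not come from $\mathcal P_d$. We use it only for comparison.

**Step 1. The variance gap.** The sets $\Omega_1$ and $\Omega_*$ both have $|\psi|$-mass $1/2$. Each correlated pair adds $2\tau/n$ to $\Sigma_n$. Therefore
$$\mathbb E_1\Sigma_n-\mathbb E_0\Sigma_n=2\tau n_1\psi(0)/n\ge\tau\gamma.$$

**Step 2. From $P_1$ to $P_*$.** Let $N_\tau$ be the standard bivariate normal law with correlation $\tau$. Then
$$\|N_\tau-N_0\|_1\le\chi^2(N_\tau\|N_0)^{1/2}=\tau(1-\tau^2)^{-1/2}\le2\tau.$$
Within one block, before relabeling, consider the joint law of the recorded ladder links and the root values. The laws under $\Omega_*$ and $\Omega_1$ differ by
$$\Big(\sum_\omega\psi(\omega)Q_\omega\Big)\otimes(N_\tau-N_0).$$
The other observed variables in the block are independent of these and have the same law in both cases. Sum over the independent blocks and use Lemma C.2 and (C.3). Relabeling cannot increase the distance, so $\|P_1-P_*\|_1\le2\tau n_1n^{-3}\le\tau/n$.

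**Step 3. From $P_*$ to $P_0$.** Condition on all state vectors and on everything in the blocks with $\omega\ne0$. These variables have the same law under $\Omega_*$ and $\Omega_0$. Suppose $N$ blocks have $\omega=0$, and let $U,U'\in\mathbb R^N$ collect their root values.

In such a block, the component of $o$ is the first tree with $K$ hanging strands. The component of $o'$ is the second tree with the other $K$ strands. Given the switch states, the $2K$ strand lengths are independent, and their common law does not depend on those states.

Regard each component as an unlabeled rooted graph, together with its sampling indicators and its observations at non-root nodes. These $2N$ objects are independent and identically distributed, and they are independent of $(U,U')$. All remaining nodes are isolated and carry independent standard normal observations.

The node labels are uniformly random. It follows that the conditional law of the data given $(U,U')$ is unchanged when $U$ and $U'$ are permuted separately. This conditional law is also the same under $\Omega_*$ and $\Omega_0$. By the data processing inequality, it suffices to bound the divergence between the laws of $(U,U')$ after separate random permutations.

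Let $H_a$, $a\in\mathbb N_0^N$, be the orthonormal product Hermite polynomials. By Mehler's formula, the likelihood ratio before permutation is
$$\sum_a\tau^{a_1+\cdots+a_N}H_a(U)H_a(U').$$
For a permutation orbit $O$ of multi-indices, let $\deg O$ be their common sum and put $\bar H_O=|O|^{-1/2}\sum_{a\in O}H_a$. These functions are orthonormal. Averaging over the two permutations turns the likelihood ratio into
$$\sum_O\tau^{\deg O}\bar H_O(U)\bar H_O(U').$$
Orbits of degree $j\ge1$ correspond to distinct integer partitions of $j$, so there are at most $2^{j-1}$ of them. For every $N$, the divergence is therefore at most
$$\sum_{j\ge1}2^{j-1}\tau^{2j}\le2\tau^2.$$
Averaging over the conditioning variables gives $\chi^2(P_*\|P_0)\le2\tau^2$. This proves Proposition C.1. ∎

### C.5 Proof of Theorem 5.1

**Upper bounds.** The bound on $\mathcal V_n$ follows from Corollary 3.1, since $\Lambda_d\le\Lambda^*\le\log n$. For $\mathcal I_n$, use the interval of Theorem 4.1, for which $\widehat\chi=z_\alpha$. That theorem bounds its coverage error. Its relative expected length is $\mathbb E(\widehat\Sigma_n^+/\Sigma_n)^{1/2}\le1+Ce^{-c\Lambda^*}$.

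**Lower bounds.** Since $\mathcal P_2\subseteq\mathcal P_d$ for $2<d<\infty$, it suffices to treat part (i). Apply Proposition C.1 with $\tau=\min\{\tau_0,c_2\gamma^2\}$, where $c_2$ is a small constant. We show that both risks are at least $\tau^2\ge ce^{-C\Lambda_d}$.

By property (c) and the Cauchy–Schwarz inequality, every statistic $T$ with $|T-1|\le A$ satisfies
$$\mathbb E_1T-\mathbb E_0T\le A\tau/n+\tau\{2\,\mathbb E_0(T-1)^2\}^{1/2}. \tag{C.4}$$
By property (a), $|\Sigma_n-1|\le\tau$ on the supports of both priors.

*Variance estimation.* Suppose an estimator has maximal risk at most $\tau^2$. Let $T$ be its projection onto $[0,2]$, which has no larger risk on these supports. Then
$$\mathbb E_0(T-1)^2\le\mathbb E_0|T-1|\le2\tau,\qquad\mathbb E_1T-\mathbb E_0T\ge\tau\gamma-2\tau^2.$$
Now (C.4) gives $\gamma\le2\tau+1/n+2\sqrt\tau$. Since $\gamma\ge n^{-1/2}$, this is false for small $c_2$ and large $n$.

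*Confidence sets.* Suppose the criterion defining $\mathcal I_n$ is at most $\tau^2$ throughout $\mathcal P_d$ for some set $\widehat I$. Draw $\mu\sim N(0,1/(n\tau^2))$ independently and add it to all observations, under all three laws. By data processing, (C.4) still holds.

Given the graph, $\Gamma$ and the data, $\mu$ is normal with variance $v^2/n$, where
$$v^{-2}=n^{-1}\mathbf 1^\top\Gamma^{-1}\mathbf 1+\tau^2.$$
Since $\Gamma^{-1}=2\,\mathrm{Id}_n-\Gamma+O(\tau^2)$ in operator norm,
$$v=\tfrac12(1+\Sigma_n)+O(\tau^2)=\Sigma_n^{1/2}+O(\tau^2),\qquad v\in[1/2,2]. \tag{C.5}$$

Put $U=\sqrt n\,|\widehat I|/(2z_\alpha)$ and $F(x)=2\Phi(z_\alpha x)-1$. Among sets of a given Lebesgue measure, the centered interval has the largest normal probability. So the posterior probability of $\widehat I$ is at most $F(U/v)$. The coverage and length conditions then give, under each prior,
$$\mathbb EF(U/v)\ge F(1)-\tau^2,\qquad\mathbb E(U/v)\le1+C\tau^2. \tag{C.6}$$

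Choose a constant $A$ with $F'(1)(A/2-1)\ge2$, and put $T=\min\{U,A\}$. The function $F$ is strictly concave on $[0,\infty)$, and $F''(1)<0$. So there is $c_3\in(0,(2A)^{-2}]$ such that
$$F(x)\le F(1)+F'(1)(x-1)-c_3(x-1)^2\qquad(0\le x\le2A).$$
It follows that
$$F(U/v)\le F(1)+F'(1)(T/v-1)-c_3(T/v-1)^2.$$
Indeed, this is the preceding inequality when $U\le A$, and the right side is at least one when $U>A$.

Take expectations and use (C.6) and $T\le U$. This yields
$$|\mathbb E(T/v-1)|\le C\tau^2,\qquad\mathbb E(T/v-1)^2\le C\tau^2.$$
We have $T-v=(T/v-1)+(v-1)(T/v-1)$ and $|v-1|\le C\tau$. Hence $|\mathbb E(T-v)|\le C\tau^2$ and $\mathbb E(T-1)^2\le C\tau^2$ under each prior. By (C.5), property (b) and (C.4),
$$\tfrac12\tau\gamma-C\tau^2\le\mathbb E_1T-\mathbb E_0T\le A\tau/n+C\tau^2.$$
Thus $\gamma\le C(\tau+1/n)$, which is again false for small $c_2$ and large $n$. ∎

### C.6 Proof of Corollary 5.1

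(i) For each $d\in[1,\infty]$, $\Lambda_d\to\infty$ if $\ell/\log n\to0$. Along any subsequence on which $\ell/\log n$ is bounded away from zero, every $\Lambda_d$ is bounded. Apply Theorem 5.1.

(ii) The stated condition is equivalent to $\ell\log n=O(1)$. If it holds, then $\Lambda^*/\log n\ge\Lambda_\infty/\log n$ is bounded away from zero, and the upper bounds in Section C.5 are polynomial in $n$.

If it fails, then $\ell\log n\to\infty$ along a subsequence. The inequality $\log(1+x)\le\min\{x,\sqrt x\}$ gives $\Lambda_\infty\le\Lambda_2$, and
$$\Lambda_2/\log n\le(\ell\log n)^{-1/2}\to0$$
along that subsequence. The lower bounds of Theorem 5.1 then give $\mathcal R_n\ge n^{-o(1)}$ there. ∎
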